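# On the Finite-Sample Error of the Large-Array Formula for Diagonally Loaded Detectors: Counting It in Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The performance of a diagonally loaded (DL) detector is usually predicted from a formula for its signal-to-clutter-plus-noise ratio (SCNR) loss, derived as the dimension $N$ and the sample size $K$ tend to infinity. We ask by how many snapshots this formula is wrong. We consider circular complex Gaussian training data, a deterministic loading factor and the harmonic mean of the loss factor, and we leave the look direction out of the traces in the formula. Let $\Delta$ be $K$ minus the effective degrees of freedom of the filter. Whenever $\Delta$ exceeds an absolute constant, the exact performance equals the formula evaluated, at the same effective loading, at a sample size between $K-1-O(\Delta^{-1/2})$ and $K+4/5+O(\Delta^{-1/2})$. Both $1$ and $4/5$ are best possible. The relative error of the formula is $O(\Delta^{-2})$, which is also optimal. The constants do not depend on the dimension, covariance matrix, steering vector or loading factor, and $K<N$ is allowed. As a consequence, the sample size at which optimal loading reaches a prescribed loss factor $\ell$ is located within three snapshots, for $K$ above an absolute multiple of $1/\ell$. The same error bounds hold for the expected risk of ridge regression with complex Gaussian design. They fail for real data.

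## I. Introduction

### A. Background and Related Works

Training data are the scarce resource in adaptive detection, so design rules are stated in snapshots. The best known is that of Reed, Mallett and Brennan (RMB) [2]: the unloaded filter needs $2N-3$ snapshots for a mean SCNR loss factor of one half. The rule is exact for every covariance matrix. For loaded filters, the classical substitutes are approximations for strong low-rank interference; see the survey [6].

For a general covariance matrix one turns to the large dimensional regime (LDR), in which $N/K$ converges and the spectrum stays bounded. Mestre and Lagunas [3] found the limiting SCNR of the DL filter there. Zhou and Xie [1] showed that the limiting loss factor $\kappa(\lambda)$ determines the receiver operating characteristic (ROC) of a family of DL detectors, and they chose the loading factor $\lambda$ by maximizing it. In their simulations with $N=24$ and $K=28$ or $48$, the limit predicts the loss of their semi-clairvoyant detector to the reported precision of 0.1 dB.

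This agreement suggests asking for the error in the designer's own unit. **If $\kappa$ is used to decide how much training data to collect, by how many snapshots can the answer be wrong?**

The question is demanding. When the filter uses few degrees of freedom, one snapshot changes $\kappa$ by a relative amount of order $K^{-2}$ or less. Two lines of work come closest.

- For complex Gaussian data, Hachem *et al.* [5] and Rubio, Mestre and Hachem [4] approximate means of resolvent forms with errors of smaller order than $1/K$. The absence of a first-order correction in the complex case is thus known. Their constants depend on spectral bounds, on $\lambda$ and on $N/K$.
- For the equivalent problem of ridge regression, non-asymptotic approximations were proved by Hastie *et al.* [7]. Dimension-free ones are due to Cheng and Montanari [8] and to Misiakiewicz and Saeed [9]. They allow non-Gaussian data and control the random risk, which we do not. Their relative errors for the total risk are of order about $K^{-1/2}$, with factors that depend on the spectrum and the penalty.

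Stark and Dörnemann [10] recently gave quantitative equivalents over compact ranges of the penalty. Dereziński, Liang and Mahoney [11] obtain exact formulas by replacing independent samples with a determinantal design. To our knowledge, no earlier result bounds the error by a fixed number of snapshots uniformly over scenarios.

### B. Overview of Main Ideas and Contributions

*1) Main idea for uniformity.* Gaussian integration by parts relates the resolvent to one random scalar $D$, the residual degrees of freedom of the filter. The usual next step is to replace $D$ by its mean and apply the Poincaré inequality, which loses accuracy when $K$ is close to $N$ and the loading is light. We keep $D$ random. The resulting identity for $D$ bounds its own fluctuations, with no reference to the size of the eigenvalues.

Deriving concentration from such identities is a known technique [14], [15], and Bellec [16] also keeps empirical degrees of freedom inside Stein identities. What we add is a form in which every estimate depends on the scenario only through its degrees of freedom.

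*2) Main idea for the sharp constants.* Two more integrations by parts give an exact expression for the second moment of the resolvent. It contains one correction term that can be as large as a snapshot. We evaluate it by deleting one channel, and find that it is governed by the polynomial $5f^2-4f$, whose range on $[0,1]$ is $[-4/5,1]$.

*3) Contributions.* For complex Gaussian data and $\Delta$ above an absolute constant, we obtain the following.

- **A uniform second-order expansion** of the harmonic mean of the loss factor (Theorem 1).
- **The sharp error in snapshots**, up to a remainder $O(\Delta^{-1/2})$ (Theorem 2).
- **A finite-sample ROC guarantee.** With two extra snapshots, a matched loading factor and a clairvoyant threshold, the Swerling I ROC of [1] becomes a lower bound (Theorem 3).
- **An RMB-type rule for optimal loading**, valid for every covariance matrix (Theorem 4).

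We do not compute the absolute constants. The theorems therefore do not certify a particular small size such as $N=24$.

### C. Organization and Notations

Section II states the error bounds, Section III applies them to design, and Section IV concludes. The appendices prove Theorem 1.

Vectors and matrices are boldface, $(\cdot)^H$ is the conjugate transpose, and $\mathbf e_i$ is the $i$th coordinate vector. We write $\|Y\|_n=(\mathbb E|Y|^n)^{1/n}$. The letter $C$ denotes an absolute constant that may change from line to line. The absolute constant $C_0$ is fixed large enough for all four theorems.

## II. Finite-Sample Performance of the DL Filter

We assume only the following.

- (A1) The training vectors $\mathbf y_1,\dots,\mathbf y_K$ are independent $\mathcal{CN}(\mathbf 0,\mathbf R)$, where $N\ge2$ and $\mathbf R$ is positive definite.
- (A2) The steering vector $\mathbf s$, with $\mathbf s^H\mathbf s=1$, and the loading factor $\lambda>0$ are deterministic.

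With $\hat{\mathbf R}=K^{-1}\sum_k\mathbf y_k\mathbf y_k^H$, the DL filter and its loss factor are
$$
\mathbf w=(\hat{\mathbf R}+\lambda\mathbf I)^{-1}\mathbf s,\qquad
\rho=\frac{|\mathbf w^H\mathbf s|^2}{(\mathbf w^H\mathbf R\mathbf w)(\mathbf s^H\mathbf R^{-1}\mathbf s)}.
$$
We study the harmonic mean $\bar\rho=1/\mathbb E[1/\rho]$. For a filter normalized to unit gain, $\bar\rho$ is the minimum output power divided by the mean output power.

### A. The Large-Array Formula

The loss factor of the nonrandom filter $(\mathbf R+t\mathbf I)^{-1}\mathbf s$ is
$$
\kappa_0(t)=\frac{[\mathbf s^H(\mathbf R+t\mathbf I)^{-1}\mathbf s]^2}{(\mathbf s^H\mathbf R^{-1}\mathbf s)\;\mathbf s^H\mathbf R(\mathbf R+t\mathbf I)^{-2}\mathbf s}.
$$
The formula of [1], [3] can be written as
$$
\kappa(\lambda)=(1-\gamma)\kappa_0(t),\qquad
\gamma=\tfrac1K\operatorname{tr}\mathbf R^2(\mathbf R+t\mathbf I)^{-2},\qquad
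\tfrac{\lambda}{t}=1-\tfrac1K\operatorname{tr}\mathbf R(\mathbf R+t\mathbf I)^{-1}. \tag{1}
$$

The filter does not adapt in the look direction, and at our precision this matters. Let the columns of $\mathbf S$ be an orthonormal basis of the complement of $\mathbf s$, chosen so that
$$
\boldsymbol\Sigma=\mathbf S^H\mathbf R\mathbf S=\operatorname{diag}(\mu_1,\dots,\mu_{N-1}).
$$
Define
$$
f_i=\frac{\mu_i}{\mu_i+t},\qquad m_j(t)=\sum_i f_i^{\,j},\qquad
\kappa_\perp(t,n)=\Big(1-\frac{m_2(t)}{n}\Big)\kappa_0(t). \tag{2}
$$
Unless stated otherwise, the *effective loading* $t$ is now the unique positive solution of
$$
\frac{K\lambda}{t}+m_1(t)=K, \tag{3}
$$
and $\Delta=K-m_2(t)$. By eigenvalue interlacing, for every $t>0$,
$$
m_j(t)\le\operatorname{tr}\mathbf R^j(\mathbf R+t\mathbf I)^{-j}\le m_j(t)+1. \tag{4}
$$
Thus $\kappa_\perp(t,K)$ and $\kappa(\lambda)$ agree in the LDR.

### B. Second-Order Expansion

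Put $\boldsymbol\theta=(\mathbf s^H\mathbf R^{-1}\mathbf s)^{1/2}\boldsymbol\Sigma^{-1/2}\mathbf S^H\mathbf R\mathbf s$ and
$$
\omega_i=\kappa_0(t)\,|\theta_i|^2(1-f_i)^2,\qquad
\chi=\sum_i\omega_if_i^3(5f_i-4).
$$
Appendix A shows that $\sum_i\omega_i=1-\kappa_0(t)<1$. Hence $|\chi|\le1$.

**Theorem 1.** *Let (A1)–(A2) hold and let $\Delta\ge C_0$. Then*
$$
\left|\frac{\kappa_0(t)}{\bar\rho}-\frac K\Delta-\frac{\chi}{\Delta^2}\right|
\le C\left(\frac{m_2}{\Delta^3}+\frac{\min(1,m_2)}{\Delta^{5/2}}\right). \tag{5}
$$
*In particular, $|\kappa_\perp(t,K)/\bar\rho-1|\le C\Delta^{-2}$.*

*Proof:* See Appendices A–C. ∎

**Remark 1.** We have $\Delta\ge K-N+1$ and $\Delta\ge K\kappa_\perp(t,K)$. The hypothesis therefore holds for all $\lambda$ when $K\ge N+C_0$. It also holds for any $N$ when the predicted loss factor is at least $C_0/K$.

### C. The Error in Snapshots

**Theorem 2.** *Let (A1)–(A2) hold and let $\Delta\ge C_0$. There is a unique real $K_{\rm e}>m_2$ with $\bar\rho=\kappa_\perp(t,K_{\rm e})$, and it satisfies*
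$$
K-1-\frac{C}{\sqrt\Delta}\;\le\;K_{\rm e}\;\le\;K+\frac45+\frac{C}{\sqrt\Delta}. \tag{6}
$$
*Neither $1$ nor $4/5$ can be replaced by a smaller number. Moreover, $|K_{\rm e}-K|\le C(1/m_2+1/\Delta)$.*

*Proof:* Since $K/\Delta=1+m_2/\Delta$, (5) says that
$$
\frac{\kappa_0}{\bar\rho}-1=\frac{m_2}{\Delta}\Big(1+\frac k\Delta\Big),\qquad
\Big|k-\frac{\chi}{m_2}\Big|\le \frac C\Delta+\frac{C\min(1,1/m_2)}{\sqrt\Delta}.
$$
Each $f_i^3(5f_i-4)$ lies in $[-\frac45f_i^2,\,f_i^2]$, and $f_i^2\le m_2$. Hence $\chi/m_2\in[-\frac45,1]$ and $k$ is bounded.

The equation for $K_{\rm e}$ is $\kappa_0/\bar\rho-1=m_2/(K_{\rm e}-m_2)$. Its solution is
$$
K_{\rm e}=m_2+\frac{\Delta}{1+k/\Delta}=K-k+O(1/\Delta),
$$
which proves both bounds.

For sharpness, take $N=2$. Then $\chi/m_2=\omega_1(5f_1^2-4f_1)$. Any $f_1\in(0,1)$ and $\omega_1\in[0,1)$ can be obtained by choosing $\lambda$ and $\mathbf R$. Holding them fixed and letting $K\to\infty$, we see that $K-K_{\rm e}$ can converge to any point of $(-\frac45,1)$. ∎

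### D. Discussions

**Remark 2 (the order $\Delta^{-2}$ is optimal).** Let $K>N$. Let $\lambda\to0$ and $\|\boldsymbol\theta\|\to\infty$ in such a way that $\kappa_0\to0$. Then $\Delta\to K-N+1$. By (9) below and the second moment of the inverse complex Wishart matrix,
$$
\frac{\kappa_\perp(t,K)}{\bar\rho}\longrightarrow 1+\frac1{(K-N+1)^2-1}.
$$
At $K=N$ this limit is infinite, so some lower bound on $\Delta$ is necessary.

**Remark 3 (the look direction must be removed).** Without loading, $\bar\rho=1-(N-1)/K$, whereas (1) gives $1-N/K$. The discrepancy is worth $K/(N-1)$ snapshots, which is unbounded.

**Remark 4 (complex data are essential).** Repeat Remark 2 with real Gaussian data and $N=2$. Since $\mathbb E[(\chi_K^2)^{-2}]=1/((K-2)(K-4))$, we get $K_{\rm e}\to(K-1)^2/(4K-7)$, which is about $K/4$.

**Remark 5 (ridge regression).** By Appendix A, $1/\rho$ is the prediction risk of ridge regression divided by the noise variance. Every design covariance, coefficient vector and positive noise level arises from some pair $(\mathbf R,\mathbf s)$. Theorems 1 and 2 therefore apply to the expected ridge risk under complex Gaussian design and noise, including the overparameterized case.

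## III. Design of the Training Size

### A. A Finite-Sample ROC Guarantee

Let $\mathbf y_0=b\mathbf s+\mathbf c_0$ be the cell under test, where $\mathbf c_0\sim\mathcal{CN}(\mathbf 0,\mathbf R)$. Under $H_0$, $b=0$. For a Swerling I target, $b\sim\mathcal{CN}(0,\sigma_t^2)$ and the SCNR is $S_1=\sigma_t^2\mathbf s^H\mathbf R^{-1}\mathbf s$. The variables $b$, $\mathbf c_0$ and the training data are independent. Consider the detector
$$
\frac{|\mathbf w^H\mathbf y_0|^2}{\mathbf w^H\mathbf R\mathbf w}\ \mathop{\gtrless}_{H_0}^{H_1}\ -\log P_{\rm fa}. \tag{7}
$$
Its false alarm probability is exactly $P_{\rm fa}$. Like the semi-clairvoyant detectors of [1], it uses $\mathbf R$ for normalization. It therefore measures the cost of training the filter and excludes the cost of estimating the threshold.

**Theorem 3.** *Fix $K$ and $\lambda>0$, and let $t$, $\gamma$ and $\kappa(\lambda)$ be given by (1). Suppose that $K(1-\gamma)\ge C_0$. Under (A1)–(A2), train the filter on $K+2$ snapshots with the loading factor*
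$$
\lambda'=t\Big(1-\frac{m_1(t)}{K+2}\Big).
$$
*Then*
$$
\mathbb E\rho\ \ge\ \exp(\mathbb E\log\rho)\ \ge\ \bar\rho\ \ge\ \kappa(\lambda).
$$
*For every $P_{\rm fa}$ and $S_1$, detector (7) satisfies $P_{\rm d}\ge P_{\rm fa}^{1/(1+S_1\kappa(\lambda))}$.*

*Proof:* By (4), $\lambda'>0$ and $K+2-m_2(t)\ge C_0$. By (3), the effective loading of the new filter is $t$. Theorem 2 gives $K_{\rm e}\ge K$, so $\bar\rho\ge\kappa_\perp(t,K)\ge\kappa(\lambda)$, again by (4). The other two comparisons of means follow from Jensen's inequality.

Conditioning on the training data gives $P_{\rm d}=\mathbb E\,F(1/\rho)$, where
$$
F(x)=P_{\rm fa}\exp\Big(\frac{S_1\log(1/P_{\rm fa})}{x+S_1}\Big).
$$
This function is convex and decreasing, so $P_{\rm d}\ge F(1/\bar\rho)\ge F(1/\kappa(\lambda))$. ∎

### B. An RMB-Type Rule for Optimal Loading

For a required loss factor $\ell\in(0,1)$, define
$$
K^*(\ell)=\inf_{t>0:\ \kappa_0(t)>\ell}\ \max\left\{m_1(t),\ \frac{m_2(t)}{1-\ell/\kappa_0(t)}\right\}.
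$$

**Theorem 4.** *Let (A1)–(A2) hold and let $K>2C_0/\ell$.*

1. *If $K\ge K^*(\ell)+2$, then some $\lambda>0$ gives $\bar\rho>\ell$.*
2. *If $K\le K^*(\ell)-1$, then every $\lambda>0$ gives $\bar\rho<\ell$.*

*Proof:* For part 1, choose $t$ at which the maximum is below $K-3/2$. Since $m_1(t)<K$, (3) defines a positive $\lambda$. Also $m_2\le(1-\ell)K$, so $\Delta\ge\ell K\ge C_0$. Theorem 2 gives $K_{\rm e}\ge K-3/2$, and hence $\bar\rho=\kappa_\perp(t,K_{\rm e})>\ell$.

For part 2, suppose that $\bar\rho\ge\ell$. If $\Delta\ge C_0$, then $\kappa_0(t)>\ell$ and
$$
\frac{m_2}{1-\ell/\kappa_0}\le K_{\rm e}<K+1.
$$
Since also $m_1<K$, this gives $K^*(\ell)<K+1$, a contradiction.

If $\Delta<C_0$, increase the loading to the value $\lambda_1$ at which $\Delta=C_0$. The term $V$ in (9) decreases with the loading. By (9) and (26),
$$
\frac1{\bar\rho}\ge1+\mathbb EV(\lambda_1)\ge\frac K{2C_0}>\frac1\ell,
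$$
which is again a contradiction. ∎

**Remark 6.** Suppose that $\boldsymbol\Sigma$ is a multiple of the identity, and let $\eta=(\mathbf s^H\mathbf R\mathbf s)(\mathbf s^H\mathbf R^{-1}\mathbf s)>2$. All $f_i$ equal a common value $f$, and $1/\kappa_0=1+(\eta-1)(1-f)^2$. For $\ell=1/2$ the infimum is attained at $f=(\eta-2)/(\eta-1)$, and
$$
K^*(1/2)=2(N-1)\,\frac{\eta-2}{\eta-1}.
$$
As $\eta\to\infty$, this tends to $2(N-1)$, the RMB rule for the harmonic mean.

## IV. Conclusion and Future Work

For complex Gaussian data and a deterministic loading factor, we have shown that the large-array formula, with the look direction removed, gives the harmonic mean of the loss factor to within $1+O(\Delta^{-1/2})$ snapshots. The only requirement is that $\Delta$ exceed an absolute constant. Neither proportional growth nor a bounded spectrum is needed.

Three questions remain open. The first is whether $K_{\rm e}\ge K-1$ holds with no remainder for all $\Delta>1$. The second is whether the arithmetic mean satisfies $\mathbb E\rho\ge\kappa_\perp(t,K)$ without extra snapshots. The third is how many snapshots it costs to estimate the loading factor and the threshold, as the adaptive detectors of [1] do.

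## Appendix A. Reduction and Exact Identities

### Reduction to ridge regression

Put $\sigma^2=1/(\mathbf s^H\mathbf R^{-1}\mathbf s)$ and $\mathbf w_0=\sigma^2\mathbf R^{-1}\mathbf s$. Every filter with $\mathbf s^H\mathbf w=1$ has the form $\mathbf w=\mathbf w_0-\sigma\mathbf S\boldsymbol\Sigma^{-1/2}\mathbf x$.

Let $\mathbf G$ be the $K\times(N-1)$ matrix with rows $\mathbf y_k^H\mathbf S\boldsymbol\Sigma^{-1/2}$, and let $\boldsymbol\varepsilon$ have entries $\mathbf y_k^H\mathbf w_0/\sigma$. Because $\mathbf S^H\mathbf R\mathbf w_0=\mathbf 0$, all entries of $\mathbf G$ and $\boldsymbol\varepsilon$ are independent $\mathcal{CN}(0,1)$. Furthermore,
$$
\mathbf w^H\mathbf R\mathbf w=\sigma^2(1+\|\mathbf x\|^2),\qquad
K\mathbf w^H\hat{\mathbf R}\mathbf w=\sigma^2\|\boldsymbol\varepsilon-\mathbf G\mathbf x\|^2,\qquad
\|\mathbf w\|^2=1+\sigma^2\|\boldsymbol\Sigma^{-1/2}(\mathbf x+\boldsymbol\theta)\|^2.
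$$
Minimizing $\mathbf w^H(\mathbf R+t\mathbf I)\mathbf w$ gives $x_i=-(1-f_i)\theta_i$. Therefore
$$
1/\kappa_0(t)=1+\sum_i|\theta_i|^2(1-f_i)^2. \tag{8}
$$

Now let
$$
\mathbf L=K\lambda\boldsymbol\Sigma^{-1}=\operatorname{diag}(L_i),\qquad
\mathbf P=(\mathbf G^H\mathbf G+\mathbf L)^{-1},\qquad
\mathbf B=\mathbf G\mathbf P,\qquad V=\operatorname{tr}\mathbf B^H\mathbf B.
$$
Minimizing $\mathbf w^H(\hat{\mathbf R}+\lambda\mathbf I)\mathbf w$ gives $\mathbf x=\mathbf B^H\boldsymbol\varepsilon-\mathbf P\mathbf L\boldsymbol\theta$. The matrix $\mathbb E\mathbf P^2$ is diagonal, since changing the phase of a column of $\mathbf G$ preserves its law. Hence
$$
1/\bar\rho=1+\mathbb EV+\sum_i|\theta_i|^2L_i^2\,\mathbb E(\mathbf P^2)_{ii}. \tag{9}
$$
With $\hat{\boldsymbol\Sigma}=\mathbf S^H\hat{\mathbf R}\mathbf S$, we have $V=K^{-1}\operatorname{tr}[\boldsymbol\Sigma\hat{\boldsymbol\Sigma}(\hat{\boldsymbol\Sigma}+\lambda\mathbf I)^{-2}]$. This decreases in $\lambda$.

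### Notation

Let $\mathbf g_i$ and $\mathbf b_i$ be the columns of $\mathbf G$ and $\mathbf B$. Define
$$
\mathbf T=(\mathbf I+\mathbf G\mathbf L^{-1}\mathbf G^H)^{-1}=\mathbf I-\mathbf G\mathbf P\mathbf G^H,
$$
$$
D_j=\operatorname{tr}\mathbf T^j,\qquad D=D_1,\qquad
\beta_{ij}=\mathbf b_i^H\mathbf T^j\mathbf b_i,\qquad q_i=\frac1{L_i+D}.
$$
Then $\mathbf 0\prec\mathbf T\preceq\mathbf I$, $\mathbf T\mathbf g_i=L_i\mathbf b_i$ and $\mathbf g_i^H\mathbf b_i=1-L_iP_{ii}$. We also have
$$
\sum_iL_i\beta_{ij}=D_{j+1}-D_{j+2},\qquad
V=\sum_i\beta_{i0}=\sum_i\big[P_{ii}-L_i(\mathbf P^2)_{ii}\big]. \tag{10}
$$

The deterministic counterpart of $D$ is $d=K\lambda/t$. By (3), it is the positive root of
$$
h(x)=x+\sum_i\frac{x}{x+L_i}-K.
$$
Put $\bar q_i=1/(L_i+d)$, $\tau=d/\Delta$, $v=m_2/\Delta$ and $u=\min(v,1)$. Since $\Delta=d+\sum_if_i(1-f_i)$,
$$
d\bar q_i=f_i,\qquad \tau\bar q_i=\frac{f_i}{\Delta},\qquad
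1+\sum_iL_i\bar q_i^{\,2}=\frac1\tau,\qquad
(1+v)\sum_if_i^2(1-f_i)\le2v\Delta. \tag{11}
$$

### Integration by parts

For a fixed column $i$, let $\partial_{\mathbf z}=\sum_kz_k\,\partial/\partial G_{ki}$, where the derivatives are Wirtinger derivatives. Direct differentiation gives
$$
\partial_{\mathbf z}\mathbf T=-\mathbf T\mathbf z\mathbf b_i^H,\qquad
\partial_{\mathbf z}\mathbf P=-\mathbf B^H\mathbf z\,\mathbf e_i^T\mathbf P,\qquad
\partial_{\mathbf z}\mathbf B=\mathbf T\mathbf z\,\mathbf e_i^T\mathbf P,\qquad
\partial_{\mathbf z}\mathbf B^H=-\mathbf B^H\mathbf z\,\mathbf b_i^H.
$$
With $\zeta_i=\mathbf b_i^H\mathbf T\mathbf B\mathbf P\mathbf e_i$, it follows that
$$
\partial_{\mathbf z}D_j=-j\,\mathbf b_i^H\mathbf T^j\mathbf z,\qquad
\partial_{\mathbf b_i}V=\bar\zeta_i-\|\mathbf B^H\mathbf b_i\|^2. \tag{12}
$$

**Lemma 1.** *Let $\phi$ be a $C^1$ scalar function of $\mathbf G$ which, with its derivatives, has polynomial growth. Then*
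$$
\mathbb E[\phi(q_i-P_{ii})]=\mathbb E[q_i\,\partial_{\mathbf b_i}\phi+\phi\,q_i^2\beta_{i1}], \tag{13}
$$
$$
\mathbb E[\phi\,h(D)]=-\sum_i\mathbb E[L_iq_i(\partial_{\mathbf b_i}\phi+\phi\,q_i\beta_{i1})]. \tag{14}
$$
*For $j\ge1$,*
$$
\mathbb E[\phi D_{j+1}P_{ii}]=\mathbb E\Big[\phi\Big(L_i\beta_{i,j-1}+\sum_{l=1}^jD_l\beta_{i,j-l}\Big)-\partial_{\mathbf T^j\mathbf b_i}\phi\Big]. \tag{15}
$$
*Finally,*
$$
\mathbb E(\mathbf P^2)_{ii}=\mathbb E[q_i^2(1+V-\mathcal E_i)],\qquad
\mathcal E_i=2\operatorname{Re}\zeta_i+2(1+V)q_i\beta_{i1}-\|\mathbf B^H\mathbf b_i\|^2. \tag{16}
$$

*Proof:* We use $\mathbb E[\mathbf g_i^H\boldsymbol\Phi]=\mathbb E\sum_k\partial\Phi_k/\partial G_{ki}$. For $\boldsymbol\Phi=\phi\,\mathbf T^{j}\mathbf b_i=\phi\,\mathbf T^{j+1}\mathbf g_i/L_i$, the sum on the right equals
$$
\phi\Big(D_{j+1}P_{ii}-\sum_{l=1}^jD_l\beta_{i,j-l}\Big)+\partial_{\mathbf T^j\mathbf b_i}\phi.
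$$
For $j\ge1$ this is (15). For $j=0$ it gives
$$
\mathbb E[\phi(1-(L_i+D)P_{ii})]=\mathbb E\,\partial_{\mathbf b_i}\phi.
$$
Replacing $\phi$ by $\phi q_i$ yields (13). Since $\sum_iL_i(q_i-P_{ii})=-h(D)$, multiplying (13) by $L_i$ and summing yields (14).

Next take $\boldsymbol\Phi=q_i\mathbf G\mathbf P^2\mathbf e_i$. The formula becomes
$$
\mathbb E\big[q_i(P_{ii}-L_i(\mathbf P^2)_{ii})\big]
=\mathbb E\big[q_i(D(\mathbf P^2)_{ii}-VP_{ii})+q_i^2\zeta_i\big].
$$
Thus $\mathbb E(\mathbf P^2)_{ii}=\mathbb E[(1+V)q_iP_{ii}-q_i^2\zeta_i]$. Applying (13) with $\phi=(1+V)q_i$ and using (12) proves (16). ∎

All test functions below satisfy the growth condition, because $\mathbf L\succ\mathbf 0$ and $1/D\le1+\|\mathbf G\|^2\|\mathbf L^{-1}\|$.

## Appendix B. Uniform Moment Bounds

Write $Y=\mathcal O(a)$ if, for each integer $n$, there is a constant $C_n$ such that $\|Y\|_n\le C_na$ whenever $\Delta\ge C_n$. The constant may depend on a fixed power $j$, but not on $N$, $K$, $\mathbf L$ or $i$. Such bounds can be summed over $i$ by Minkowski's inequality and multiplied by Hölder's inequality.

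We use three elementary facts.

**Stability.** We have
$$
h(x)=(x-d)\Big[1+\sum_i\frac{L_i}{(L_i+x)(L_i+d)}\Big].
$$
By (11), the bracket is at least $\min(1,d/x)/\tau$. Hence
$$
\operatorname{sgn}(y)\,h(de^y)\ge\Delta(1-e^{-|y|}). \tag{17}
$$
Deleting a bounded number of rows and columns of $\mathbf G$ changes $h$ by a bounded amount. By (17), its root changes by a factor $1+O(1/\Delta)$. For large $\Delta$, the quantities $d$, $\Delta$, $\tau$ and the remaining $f_i$ therefore change by at most a factor of two, and $v$ increases by at most a constant factor. A bound proved for all systems can thus be applied to a reduced system with the original parameters.

**Quadratic forms.** For $\mathbf g\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ and deterministic $\mathbf M\succeq\mathbf 0$,
$$
\|\mathbf g^H\mathbf M\mathbf g\|_n\le C_n\operatorname{tr}\mathbf M,\qquad
\|\mathbf g^H\mathbf M\mathbf g-\operatorname{tr}\mathbf M\|_n\le C_n(\operatorname{tr}\mathbf M^2)^{1/2}. \tag{18}
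$$

**Deleting one column.** Let a subscript "$-$" refer to the system without column $i$, and put $\alpha_j=\mathbf g_i^H\mathbf T_-^j\mathbf g_i$. Then
$$
P_{ii}=\frac1{L_i+\alpha_1},\qquad
\mathbf b_i=P_{ii}\mathbf T_-\mathbf g_i,\qquad
\mathbf T=\mathbf T_--P_{ii}\mathbf T_-\mathbf g_i\mathbf g_i^H\mathbf T_-. \tag{19}
$$

**Lemma 2.** *Let $Z=\max(D/d,\,d/D)-1$. For each fixed $j$,*
$$
D_j=\mathcal O(d\tau^{j-1}),\qquad P_{ii}=\mathcal O(\bar q_i),\qquad
\beta_{ij}=\mathcal O(\bar q_i^{\,2}d\tau^{j+1}).
$$
*Moreover, $V=\mathcal O(v)$ and $Z=\mathcal O(\sqrt u/\Delta)$.*

*Proof:* **Step 1: a first bound on $Z$.** Let $\Gamma=D^{-1}\sum_iL_iq_i\beta_{i1}$. By (10), $0\le\Gamma\le D_2/D^2\le1$.

Put $y=\log(D/d)$, so that $Z=e^{|y|}-1$. For $n\ge2$, apply (14) with
$$
\phi=\operatorname{sgn}(y)\,Z^{n-1}(1+Z).
$$
This is a $C^1$ function of $y$, and $|d\phi/dy|+|\phi|\le(n+1)(1+Z)^2Z^{n-2}$. By (17), $\phi\,h(D)\ge\Delta Z^n$. Using $q_i\le1/D$, we obtain
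$$
\Delta\,\mathbb EZ^n\le(n+1)\,\mathbb E[\Gamma(1+Z)^2Z^{n-2}]
\le2(n+1)\big(\mathbb E[\Gamma Z^{n-2}]+\mathbb EZ^n\big).
$$
For $\Delta\ge4(n+1)$, absorb the last term and apply Hölder's inequality:
$$
\|Z\|_n^2\le\frac{4(n+1)}{\Delta}\,\|\Gamma\|_{n/2}. \tag{20}
$$
In particular, $D=\mathcal O(d)$ and $1/D=\mathcal O(1/d)$.

**Step 2: the traces $D_j$.** Step 1 for the reduced system, together with (18) and (19), gives $1/P_{ii}=\mathcal O(1/\bar q_i)$. Let $\Theta=1+\sum_iL_i\bar q_iP_{ii}$. By (11), $\tau\Theta$ is a convex combination of $1$ and the ratios $P_{ii}/\bar q_i$. Convexity of $1/x$ therefore gives $1/\Theta=\mathcal O(\tau)$.

Apply (15) with $\phi=D_{j+1}^n$. Since $\|\mathbf T\|^{j+1}\le D_{j+1}$,
$$
-\partial_{\mathbf T^j\mathbf b_i}\phi=n(j+1)D_{j+1}^{n-1}\beta_{i,2j+1}\le n(j+1)\,\phi\,\beta_{ij}.
$$
Multiply (15) by $L_i\bar q_i\le\min(1,L_i/d)$ and sum over $i$ using (10). We have $D_{j+1}\le\min(1,D)D_j$. Log-convexity of $l\mapsto D_l$ gives $D_lD_{j+1-l}\le DD_j$ for $1\le l\le j$. Hence
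$$
\mathbb E[\Theta D_{j+1}^{n+1}]\le C_n\,\mathbb E[D_{j+1}^nD_j(1+D/d)].
$$
Assume inductively that $D_j=\mathcal O(d\tau^{j-1})$. Hölder's inequality gives
$$
\mathbb E[\Theta D_{j+1}^{n+1}]\le C_n\,\mathbb E\big[\Theta^{-n}\big(D_j(1+D/d)\big)^{n+1}\big]
\le C_n\tau^n(d\tau^{j-1})^{n+1}.
$$
By the Cauchy–Schwarz inequality,
$$
\big(\mathbb ED_{j+1}^{(n+1)/2}\big)^2\le\mathbb E[\Theta^{-1}]\;\mathbb E[\Theta D_{j+1}^{n+1}]\le C_n(d\tau^j)^{n+1}.
$$
This completes the induction. By (18), we also have $\alpha_j=\mathcal O(d\tau^{j-1})$.

**Step 3: negative moments of $\alpha_1$.** Let $\nu_1\ge\dots\ge\nu_K$ be the eigenvalues of $\mathbf T_-$. Put $k=n+1$ and $A_k=\sum_{l>k}\nu_l$. The eigenvalues in each residue class of indices modulo $k$ sum to at least $A_k/k$. Thus, for $x>0$,
$$
\mathbb E[e^{-x\alpha_1}\mid\mathbf T_-]=\prod_l(1+x\nu_l)^{-1}\le(1+xA_k/k)^{-k}.
$$
Integrating against $x^{n-1}dx$ gives $\mathbb E[\alpha_1^{-n}\mid\mathbf T_-]\le C_nA_k^{-n}$.

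We now use the randomized range-finder bound [12, Theorem 10.5], in its complex form [13, Appendix A]. Let $\mathbf M$ be a fixed $K\times K$ matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $\boldsymbol\Omega$ be a $K\times2k$ standard complex Gaussian matrix, and let $\boldsymbol\Pi$ be the orthogonal projector onto the range of $\mathbf M\boldsymbol\Omega$. Then
$$
\mathbb E\|(\mathbf I-\boldsymbol\Pi)\mathbf M\|_F^2\le2\sum_{l>k}\sigma_l^2.
$$

Take $\mathbf M=\mathbf T_-^{1/2}$ and $\boldsymbol\Omega$ independent of $\mathbf G$. Let the columns of $\mathbf U$ be an orthonormal basis of the complement of the range of $\boldsymbol\Omega$. The squared norm above equals
$$
D'=\operatorname{tr}\big[\mathbf T_--\mathbf T_-\boldsymbol\Omega(\boldsymbol\Omega^H\mathbf T_-\boldsymbol\Omega)^{-1}\boldsymbol\Omega^H\mathbf T_-\big]
=\operatorname{tr}(\mathbf U^H\mathbf T_-^{-1}\mathbf U)^{-1}.
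$$
This is the variable $D$ for the Gaussian matrix $\mathbf U^H\mathbf G_-$, which has $K-2k$ rows. Jensen's inequality, Step 1 and stability give
$$
\mathbb EA_k^{-n}\le2^n\,\mathbb E(D')^{-n}\le C_nd^{-n}.
$$
Hence $1/\alpha_1=\mathcal O(1/d)$, and $P_{ii}\le\bar q_i\max(1,d/\alpha_1)=\mathcal O(\bar q_i)$.

**Step 4: the remaining bounds.** Expand $\beta_{ij}$ using (19). It is a sum of $2^j$ terms of the form $\pm P_{ii}^{r+1}\alpha_{l_1}\cdots\alpha_{l_r}$, with $r\ge1$ and $\sum_a(l_a-1)=j+1$. Since $d\bar q_i\le1$, each term is $\mathcal O(\bar q_i^{\,2}d\tau^{j+1})$. Summing the case $j=0$ over $i$ gives $V=\mathcal O(v)$. Finally,
$$
\Gamma\le\min\Big(\frac{D_2}{D^2},\ \frac1D\sum_i\beta_{i1}\Big)=\mathcal O(u/\Delta), \tag{21}
$$
and (20) gives $Z=\mathcal O(\sqrt u/\Delta)$. ∎

**Lemma 3.** *With $\epsilon=\Delta^{-1/2}$,*
$$
\mathcal E_i=\frac{f_i^3(4-5f_i)}{\Delta^2}+\mathcal O\Big(\frac{f_i^2(v+\epsilon)}{\Delta^2}\Big).
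$$
*Both $\mathcal E_i$ and $\partial_{\mathbf b_i}V$ are $\mathcal O(f_i^2(1+v)/\Delta^2)$.*

*Proof:* By (19), $\operatorname{tr}\mathbf T_-^j-D_j$ is a finite sum of terms $\pm P_{ii}^r\alpha_{l_1}\cdots\alpha_{l_r}$ with $\sum_a(l_a-1)=j$. It is therefore $\mathcal O(\tau^j)$. Together with (18) and Lemma 2, this gives
$$
\alpha_j=D_j+\mathcal O(d\tau^{j-1}\epsilon),\qquad
P_{ii}=\bar q_i(1+\mathcal O(\epsilon)),\qquad q_i=\bar q_i(1+\mathcal O(\epsilon)).
$$

It follows that $\beta_{i0}=P_{ii}^2\alpha_2=\bar q_i^{\,2}[D_2+\mathcal O(d\tau\epsilon)]$. Multiply by $L_i$ and sum. By (10) and (11),
$$
D-D_2=(\tau^{-1}-1)D_2+\mathcal O(d\epsilon),
$$
so $D_2=d\tau(1+\mathcal O(\epsilon))$. Similarly,
$$
\beta_{i1}=P_{ii}^2\alpha_3-P_{ii}^3\alpha_2^2=\bar q_i^{\,2}\big[D_3-f_id\tau^2+\mathcal O(d\tau^2\epsilon)\big].
$$
The same summation gives
$$
D_3=\tau D_2+\tau^3\sum_if_i^2(1-f_i)+\mathcal O(d\tau^2\epsilon)=d\tau^2\big(1+\mathcal O(v+\epsilon)\big).
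$$
Consequently,
$$
\beta_{i0}=\frac{f_i^2}{\Delta}\big(1+\mathcal O(\epsilon)\big),\qquad
\bar q_i\beta_{i1}=\frac{f_i^3}{\Delta^2}\big(1-f_i+\mathcal O(v+\epsilon)\big). \tag{22}
$$

It remains to control the other columns. Let $\mathbf a=\mathbf B_-^H\mathbf g_i$. The columns of $\mathbf B$ other than the $i$th form the matrix $\mathbf B_--\mathbf b_i\mathbf a^H$. The entries of $\mathbf P\mathbf e_i$ other than the $i$th form the vector $-P_{ii}\mathbf a$. Hence
$$
\zeta_i=P_{ii}\big[(1+\|\mathbf a\|^2)\beta_{i1}-(\mathbf B_-^H\mathbf T\mathbf b_i)^H\mathbf a\big],\qquad
\|\mathbf B^H\mathbf b_i\|^2=\beta_{i0}^2+\|\mathbf B_-^H\mathbf b_i-\beta_{i0}\mathbf a\|^2.
$$

Lemma 2 for the reduced system gives $\operatorname{tr}\mathbf B_-^H\mathbf T_-^{2j}\mathbf B_-=\mathcal O(v\tau^{2j})$. By (18),
$$
\|\mathbf B_-^H\mathbf T_-^j\mathbf g_i\|=\mathcal O(\tau^j\sqrt v),\qquad j=0,1,2.
$$
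By (19), $\mathbf T\mathbf b_i=P_{ii}(\mathbf T_-^2\mathbf g_i-P_{ii}\alpha_2\mathbf T_-\mathbf g_i)$, where $P_{ii}\alpha_2=\mathcal O(\tau)$. Therefore
$$
\|\mathbf a\|=\mathcal O(\sqrt v),\qquad
\|\mathbf B_-^H\mathbf b_i\|=\mathcal O(\bar q_i\tau\sqrt v),\qquad
\|\mathbf B_-^H\mathbf T\mathbf b_i\|=\mathcal O(\bar q_i\tau^2\sqrt v).
$$
Using $\bar q_i\tau=f_i/\Delta$, we conclude that
$$
\zeta_i=P_{ii}\beta_{i1}+\mathcal O\Big(\frac{f_i^2v}{\Delta^2}\Big),\qquad
\|\mathbf B^H\mathbf b_i\|^2=\beta_{i0}^2+\mathcal O\Big(\frac{f_i^2v}{\Delta^2}\Big). \tag{23}
$$
Lemma 2 also gives $Vq_i\beta_{i1}=\mathcal O(f_i^3v/\Delta^2)$. Substituting (22) and (23) into (16) and (12) proves the lemma, because $4f^3(1-f)-f^4=f^3(4-5f)$. ∎

## Appendix C. Proof of Theorem 1

In this appendix, $O(\cdot)$ has an absolute constant and $\Delta\ge C_0$.

**Replacing $D$ by $d$.** Let $\xi=D/d-1$. By Lemma 2, $\xi^2=\mathcal O(u/\Delta^2)$ and $q_i/\bar q_i=(1+f_i\xi)^{-1}=\mathcal O(1)$. Thus
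$$
h(D)=\xi\Big[d+\sum_i\frac{f_i(1-f_i)}{1+f_i\xi}\Big]=\Delta\xi+\mathcal O(u/\Delta).
$$
Taking $\phi=1$ in (14) and using (21) gives $\mathbb Eh(D)=O(u/\Delta)$. Taking $\phi=V$ and using Lemma 3 and (11) gives
$$
|\mathbb E[Vh(D)]|\le C\,\frac{1+v}{\Delta^2}\sum_if_i^2(1-f_i)+\mathbb E[V\Gamma]=O(v/\Delta).
$$
Therefore $\mathbb E\xi=O(u/\Delta^2)$ and $\mathbb E[V\xi]=O(v/\Delta^2)$.

Now expand $(q_i/\bar q_i)^2=1-2f_i\xi+\mathcal O(u/\Delta^2)$. We obtain
$$
\frac{\mathbb Eq_i^2}{\bar q_i^{\,2}}=1+O\Big(\frac u{\Delta^2}\Big),\qquad
\frac{\mathbb E[Dq_i^2]}{d\bar q_i^{\,2}}=1+O\Big(\frac u{\Delta^2}\Big),\qquad
\frac{\mathbb E[Vq_i^2]}{\bar q_i^{\,2}}=\mathbb EV+O\Big(\frac v{\Delta^2}\Big). \tag{24}
$$

**The mean of $V$.** Insert (13) with $\phi=1$, and (16), into the expression for $V$ in (10). Since $q_i-L_iq_i^2=Dq_i^2$,
$$
\mathbb EV+\sum_iL_i\,\mathbb E[Vq_i^2]
=\sum_i\mathbb E\big[Dq_i^2-q_i^2\beta_{i1}+L_iq_i^2\mathcal E_i\big]. \tag{25}
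$$
Multiply (25) by $\tau$. By (24) and (11), the left side becomes $\mathbb EV+O(v/\Delta^2)$. The three sums on the right become, in order,
$$
v\big(1+O(\Delta^{-2})\big),\qquad
O\Big(\frac{1}{\Delta^3}\sum_if_i^4\Big),\qquad
O\Big(\frac{1+v}{\Delta^3}\sum_if_i^3(1-f_i)\Big).
$$
The last two are $O(v/\Delta^2)$. Hence
$$
\mathbb EV=\frac{m_2}{\Delta}\big(1+O(\Delta^{-2})\big). \tag{26}
$$

**Conclusion.** Combining (16), (24), (26) and Lemma 3 gives
$$
\frac{\mathbb E(\mathbf P^2)_{ii}}{\bar q_i^{\,2}}
=1+v+\frac{f_i^3(5f_i-4)}{\Delta^2}+O\Big(\frac v{\Delta^2}+\frac{f_i^2}{\Delta^{5/2}}\Big). \tag{27}
$$
Since $L_i\bar q_i=1-f_i$, equation (9) can be written as
$$
\frac{\kappa_0}{\bar\rho}=\kappa_0(1+\mathbb EV)+\sum_i\omega_i\,\frac{\mathbb E(\mathbf P^2)_{ii}}{\bar q_i^{\,2}}.
$$
By (8), $\kappa_0+\sum_i\omega_i=1$. Also $1+v=K/\Delta$ and $f_i^2\le\min(1,m_2)$. Substituting (26) and (27) proves (5). Multiplying (5) by $\Delta/K$, and using $|\chi|\le1$ and $m_2,\Delta\le K$, gives the relative error bound. ∎
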